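# On the number of train changes in multi-type railway line plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-type line planning saves rolling stock by moving passengers who do not fit on a fast train to slower ones. The model of Goossens, van Hoesel and Kroon checks that everybody fits, but not how often anybody has to change trains. We determine the exact worst case for this model, in which routes are prescribed and halting patterns are nested. Call an intermediate station of a route a *break* if some line makes its first or last halt there on a stretch of track shared with the route. We show that every feasible line plan, on any network and with any number of train types, has an assignment in which each passenger with $b$ breaks changes at most $2b+1$ times. This is best possible for every $b$, already with two types, whereas the worst case for one type is $b$. On a corridor where all lines run from end to end and have $T$ types, the worst case is $2T-2$ changes. Without nested halting patterns, no bound in terms of $b$ exists.

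*Keywords:* Combinatorial optimisation; Railway transportation; Line planning; Passenger assignment

## 1. Introduction

A line plan fixes the routes, halting patterns and capacities of an operator's trains. When several types of train share the tracks, the demand can be divided over the types in advance, as in the System Split procedure [9]. Goossens et al. [7] leave this division to the optimisation model. Their multi-type line planning problem (MLPP) lowers the costs of three Dutch instances by 15.7% to 21.8%.

They point out that MLPP does not measure train changes. Its compact formulations cut every journey into single edges of a type graph and pool the travellers on each edge. The only limit on the number of changes that follows is the number of stations along the route. This raises the question studied here: how many changes can a feasible plan force on an individual passenger?

Some changes are to be expected where a line starts or stops being useful, for instance at the first and last Intercity halts of a journey. We call such stations breaks. Capacity can also force changes elsewhere. A passenger may have to take an Intercity seat as soon as it is vacated, because her place on the Regional train is needed further on. One might expect these changes to accumulate with the length of the journey, the number of types, or the number of other travellers. We prove that this can always be avoided. All passengers can be assigned simultaneously so that one with $b$ breaks makes at most $b+1$ changes away from her breaks. The same assignment minimises the total running time, provided that higher types are no slower than lower ones.

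Earlier work on train changes in line planning mainly puts them into the model. The change-and-go network [10] counts them exactly, and the direct connection model [3] separates direct from indirect travellers. Van Lieshout and van Rossum [8] compare these and related models, and find that exact counting scales poorly. Routing a maximum flow along given lines is hard to approximate in general [5]. Experiments in [2] show that the order in which passengers are assigned matters little on average, but much to individuals. We are not aware of an earlier guarantee for each passenger that follows from feasibility alone.

Our main tool is a lemma on intervals that are moved at most once. Related online problems concern seat changes within one train [4] and the number of jobs rescheduled per request [1]. We use two classical devices: replacing crossing intervals by their union and intersection, and orienting a graph along Euler tours.

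Section 2 describes the model. Section 3 solves an auxiliary ranking problem, which Section 4 uses to construct assignments. Section 5 gives instances that attain the bounds.

## 2. Modelling

### 2.1. The passenger assignment problem

We follow [7]. Every station $v$ of the track graph has a type $t_v\in\{1,\dots,T\}$. An operated line $l$ is a simple path with a type $t_l$ and a positive integer capacity $q_l$, in passengers per hour. It halts at exactly those stations on its path with $t_v\ge t_l$, and these include both ends. Thus the halting patterns are *nested*. Every passenger $a$ has a prescribed simple path $P_a$, her *route*. We regard the two directions of a line as separate lines, so all tracks and paths are directed. The demand need not be symmetric.

A *hop* $f$ consists of the path $R(f)$ between two consecutive halts of some line, together with the type $t_f$ of that line. Hops are the type edges of [7] that have positive capacity. Let $L(f)$ be the set of lines that have $f$ as a hop, and let $q(f)=\sum_{l\in L(f)}q_l$. We say that $f$ is *in* a path $P$ if $R(f)\subseteq P$.

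An *assignment* partitions every route into hops and gives the passenger a line of $L(f)$ on each of her hops $f$. No line $l$ may carry more than $q_l$ passengers on any hop. A passenger *changes* wherever two consecutive hops have different lines. The plan is *feasible* if an assignment exists. By decomposing the integer flows of [7, Section 4.1] into paths, one sees that this is the feasibility notion of MLPP.

### 2.2. Definitions and notation

Let $v$ be an interior station of a simple path $P$, entered by track $e$ and left by track $e'$. We call $v$ *regular* for $P$ if every line that halts at $v$ and uses $e$ or $e'$ has a hop ending at $v$ and a hop starting at $v$, both in $P$. Otherwise $v$ is a *break* of $P$. Equivalently, a break is the first or last halt of some line on a maximal stretch of tracks that it shares with $P$. A line that merely crosses $P$ causes no break. The number of breaks is denoted by $b(P)$.

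**Example 2.1.** Take a path with stations $1,\dots,9$, where odd stations have type 2 and even stations have type 1. One line of each type runs from 1 to 9, with capacity one. The route $2\to8$ has breaks at 3 and 7. The routes $1\to5$ and $3\to7$ have none.

Now consider four passengers: $1\to5$, $3\to7$, $1\to2$ and $5\to6$. The last two need the slow line. Hence the first needs the fast line from 1 to 3, and the second needs it from 5 to 7. Only one of them can use it from 3 to 5. So a passenger without breaks has to change.

Write $f\prec g$ if $R(f)\subseteq R(g)$ and $t_f<t_g$. If no hop lies strictly between them, $f$ is a *child* of $g$. A hop may be a child of several hops.

**Lemma 2.2.** *Let $P$ be a simple path.*

*(a) Two distinct hops in $P$ that share a track are comparable under $\prec$.*

*(b) An interior station of a hop $g$ in $P$ is a break of $P$ if and only if it is a break of $R(g)$.*

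**Proof.** For (a), let $t_f\le t_g$. The interior stations of $f$ have type less than $t_f$, so neither end of $g$ is among them. As the hops share a track of $P$, we get $R(f)\subseteq R(g)$. Equal types would give $f=g$.

For (b), let $v$ be the station. A hop in $P$ that starts or ends at $v$ shares a track with $g$ and has type at most $t_v<t_g$. By (a), it is in $R(g)$. So the two regularity conditions coincide. □

### 2.3. Overflow

Let $H(f)$ be the number of passengers for whom $f$ is $\prec$-maximal among the hops in their route. In order of decreasing type, define

$$
n(f)=H(f)+\sum_{g:\ f\text{ is a child of }g}y(g),\qquad y(f)=\max\{0,\ n(f)-q(f)\}. \tag{1}
$$

This is recursion (25) of [7], restricted to hops.

A *partial assignment* gives every passenger a set of track-disjoint hops in her route, without regard to capacity. Let $N(f)$ count the passengers who have $f$ in their route and ride no hop $g\succ f$. Let $Z(f)$ count those among them who do not ride $f$ either. By Lemma 2.2(a), the hops above $f$ in a route are totally ordered. Classifying passengers by the lowest such hop gives

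$$
N(f)=H(f)+\sum_{g:\ f\text{ is a child of }g}Z(g). \tag{2}
$$

An assignment with $Z=y$ is called *saturating*. Running times $d(f)$ are called *monotone* if $d(g)$ is at most the total running time of the children of $g$, whenever these partition $R(g)$.

**Lemma 2.3.** *In a feasible plan the following hold.*

*(a) The maximal hops in a route partition that route.*

*(b) If $y(g)>0$, the children of $g$ partition $R(g)$.*

*(c) A saturating assignment minimises the total running time of the passengers, for all monotone running times.*

**Proof.** Part (a) follows from feasibility and Lemma 2.2(a).

Every assignment has $Z(f)\ge\max\{0,N(f)-q(f)\}$. Hence $Z\ge y$, by (1), (2) and downward induction on the type. A passenger counted by $Z(g)$ covers $R(g)$ with hops below $g$. Thus the children of $g$ cover $R(g)$ whenever $Z(g)>0$. They are incomparable, and therefore track-disjoint. This proves (b).

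By (2), the total running time is

$$
\sum_f d(f)\bigl(N(f)-Z(f)\bigr)=\sum_f d(f)H(f)+\sum_g Z(g)\Bigl(\sum_{f\text{ child of }g}d(f)-d(g)\Bigr).
$$

The last bracket is non-negative for every $g$ that has $Z(g)>0$ in some assignment. So (c) follows from $Z\ge y$. □

## 3. The interval ranking problem

Suppose for a moment that all passengers can use all lines, and number the seats from the fastest line down. If $k$ passengers are present, they should occupy seats $1,\dots,k$. This leads to the following problem.

We are given a finite family of non-empty intervals of integers, with repetitions allowed. A *ranking* gives, for each integer $x$, a bijection from the $k(x)$ intervals containing $x$ to $\{1,\dots,k(x)\}$. An interval *moves* between $x$ and $x+1$ if it contains both and its two ranks differ.

**Example 3.1.** The intervals $[1,2]$ and $[2,3]$ have rank 1 at positions 1 and 3, respectively. At position 2 one of them has rank 2. So one of them must move, and we may choose which.

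One move per interval always suffices, and a similar freedom of choice remains.

**Lemma 3.2 (Ranking).** *Every family of intervals can be partitioned into sequences, called chains, with a number $r(C)$ for each chain $C$, such that the following hold.*

*(a) The first interval of a chain starts strictly before its other intervals. The last ends strictly after its other intervals.*

*(b) Choose arbitrarily, for each chain, whether to protect its first or its last interval. Then there is a ranking in which protected intervals do not move and all others move at most once. In this ranking, the first interval of each chain $C$ has rank $r(C)$ at its left end, and the last has rank $r(C)$ at its right end.*

**Proof.** We use induction on the number of intervals. The empty family is trivial. Let $\beta$ be the smallest right end, and let $\alpha$ be the largest left end that is at most $\beta$. Every interval meeting $[\alpha,\beta]$ contains it. Let $k$ be the number of these intervals.

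If $[\alpha,\beta]$ belongs to the family, remove one copy and apply induction. Make this copy a chain $C$ by itself, with $r(C)=k$, and give it rank $k$ throughout.

Otherwise there are intervals $I=[\alpha',\beta]$ and $J=[\alpha,\beta']$ with $\alpha'<\alpha$ and $\beta'>\beta$. Replace them by $U=[\alpha',\beta']$. This lowers $k(x)$ by one on $[\alpha,\beta]$ and changes it nowhere else. Apply induction. In the chain containing $U$, replace $U$ by $I,J$, in this order, and keep all numbers $r(C)$. Property (a) is preserved.

Given the choices of first or last, take a ranking of the smaller family for the same choices. It can be extended in two ways:

1. $I$ takes the ranks of $U$ throughout. $J$ has rank $k$ on $[\alpha,\beta]$ and the ranks of $U$ on $[\beta+1,\beta']$.
2. $J$ takes the ranks of $U$ throughout. $I$ has the ranks of $U$ on $[\alpha',\alpha-1]$ and rank $k$ on $[\alpha,\beta]$.

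If $I$ or $J$ is protected, then $U$ is protected and does not move. We use option 1 or option 2, respectively. If neither is protected, we use option 2 when $U$ moves between two positions of $[\beta+1,\beta']$, and option 1 otherwise.

In every case, one interval inherits at most the single move of $U$. The other inherits no move and makes at most one new move. Finally, $I$ has the rank of $U$ at $\alpha'$, and $J$ has the rank of $U$ at $\beta'$. This proves (b). □

## 4. Assignments with few changes

Throughout this section the plan is feasible. Applying Lemma 3.2 to each type independently could move a passenger once for every type. To avoid this, we hand the ranks down from one type to the next.

### 4.1. Pieces and sections

At a regular station, the hops on the two sides correspond to each other.

**Lemma 4.1.** *Let $v$ be regular for a simple path $P$, with entering track $e$ and leaving track $e'$. The hops with last track $e$ and the hops with first track $e'$ are all in $P$. They can be listed as*

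$$
f_1\prec\dots\prec f_m\quad\text{and}\quad f'_1\prec\dots\prec f'_m,\qquad\text{with } L(f_i)=L(f'_i)\text{ for all } i.
$$

*For $i\ge2$, the hop $f_{i-1}$ is a child of $f_i$, and $f'_{i-1}$ is a child of $f'_i$.*

**Proof.** By regularity, a line halting at $v$ uses $e$ if and only if it uses $e'$, and then both its hops at $v$ are in $P$. By Lemma 2.2(a), each type among these lines gives exactly one hop on each side, and the hops on each side are totally ordered. A hop strictly between $f_{i-1}$ and $f_i$ would also have last track $e$, so there is none. The other side is symmetric. □

For every hop $g$, create *slots* $(g,s)$ for $s=1,\dots,y(g)$. Each stands for one passenger who will not fit on $g$. Passengers and slots are together called *owners*. Every owner has a path, which by Lemma 2.3 is partitioned by a *sequence* of hops:

- a passenger $a$ has path $P_a$, and her sequence consists of the maximal hops in $P_a$;
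- a slot $(g,s)$ has path $R(g)$, and its sequence consists of the children of $g$.

By (1), hop $f$ occurs in exactly $n(f)$ sequences.

Cut the sequence of an owner $o$ wherever two consecutive hops meet at a break of its path. Let $\kappa(o)$ be the number of cuts, and call the resulting parts *pieces*. The start of the first piece of a slot and the end of its last piece are *tied*. All other ends of pieces are *free*. So a passenger has $2\kappa(o)+2$ free ends, and a slot has $2\kappa(o)$.

Write $f\to f'$ if $f'$ directly follows $f$ in some piece.

**Lemma 4.2.** *The relation $\to$ partitions the hops into directed paths, called sections. The set $L(f)$ is constant along a section, and each piece is an interval of one section. A tied start lies at the start of its section, and a tied end lies at the end of its section.*

**Proof.** Let $f\to f'$ occur in a piece of $o$, at station $v$. Then $v$ is regular for the path of $o$, and we use the notation of Lemma 4.1. We claim that $f=f_m$ and $f'=f'_m$. For a passenger, this holds because her hops are maximal. For a slot of $g$, we have $t_{f_m}\le t_v<t_g$, so $f\preceq f_m\prec g$. As $f$ is a child of $g$, it equals $f_m$. The same argument applies to $f'$.

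Thus $L(f)=L(f')$, and $f'$ follows $f$ on each of these lines. Every hop therefore has at most one successor and at most one predecessor. There are no cycles, since lines are simple paths.

Finally, let $f$ be the last hop of a slot of $g$. Then $g\succ f$ has the same last track as $f$. By the claim, $f$ has no successor. Tied starts are symmetric. □

### 4.2. Choosing the ranks

Number the hops of a section $1,\dots,h$, and add two extra positions $0$ and $h+1$. Represent each piece by its interval of positions. Extend this interval to $0$ if its start is tied, and to $h+1$ if its end is tied. Apply Lemma 3.2 in every section to obtain the chains and the numbers $r(C)$.

By Lemma 3.2(a), a piece with a tied start is first in its chain, and a piece with a tied end is last. The ranks at the extra positions are therefore known before we choose what to protect.

All slots of a hop $g$ have the same sequence and the same cuts. Their pieces come in groups of $y(g)$ identical intervals, which we may redistribute over these slots. From the group of first pieces, give slot $(g,s)$ the one with the $s$-th smallest rank at its tied start. From the group of last pieces, give it the one with the $s$-th smallest rank at its tied end. If the two groups coincide, each of their pieces is a chain by itself and has the same rank at both ends, so the two rules agree.

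**Lemma 4.3.** *In the situation of Lemma 4.1, let $i\ge2$. The last piece of a slot $(f_i,s)$ has rank $s$ at the extra position after $f_{i-1}$. The first piece of a slot $(f'_i,s)$ has rank $s$ at the extra position before $f'_{i-1}$.*

**Proof.** A hop whose last child is $f_{i-1}$ and whose children partition it has last track $e$, so it is $f_i$. The extra position after $f_{i-1}$ therefore belongs to exactly the $y(f_i)$ last pieces of the slots of $f_i$. Their ranks there are $1,\dots,y(f_i)$, and the $s$-th smallest is $s$. The other statement is symmetric. □

**Lemma 4.4.** *The rankings can be chosen so that the pieces of an owner $o$ make at most $\kappa(o)+1$ moves in total if $o$ is a passenger, and at most $\kappa(o)$ if $o$ is a slot.*

**Proof.** Form a multigraph on the owners. For each chain with at least two pieces, join the owner of its first piece to the owner of its last piece. Loops are allowed and count twice towards the degree.

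Orient the edges so that a vertex of degree $\delta$ has in-degree at most $\lceil\delta/2\rceil$. To do so, join all vertices of odd degree to one new vertex and follow an Euler tour in each component. In each of these chains, protect the piece at the tail of its edge. Also protect every piece that is a chain by itself. Take the rankings given by Lemma 3.2(b).

Suppose that $o$ has degree $\delta$, and owns $\mu$ pieces that are neither first nor last in their chains. These $\mu$ pieces have two free ends each. The $\delta$ pieces counted by the degree have at least one free end each. Hence $2\mu+\delta$ is at most the number of free ends of $o$, which is even. The number of moves is at most

$$
\mu+\lceil\delta/2\rceil=\lceil(2\mu+\delta)/2\rceil,
$$

and so at most half the number of free ends. □

### 4.3. Constructing the assignment

Fix an order of the lines. On each hop $f$, number the seats $1,\dots,q(f)$ line by line in this order. Hops with the same set of lines then have the same numbering.

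Every owner is given an *occupant*. A passenger is her own occupant. Treat the hops in order of decreasing type. If the piece of owner $o$ has rank $\rho$ on hop $f$, then the occupant of $o$

- takes seat $\rho$ on $f$, if $\rho\le q(f)$;
- becomes the occupant of slot $(f,\rho-q(f))$, otherwise.

By (1), every slot receives exactly one occupant. The sequence of a slot partitions its path into hops of lower type, so in the end every route is partitioned into hops with seats. Exactly $\min\{n(f),q(f)\}$ passengers ride $f$. Downward induction with (1) and (2) gives $Z=y$, so the assignment is saturating.

Each move is *located* at one station. This is the common station of its two hops or, if it involves an extra position, the corresponding end station of the section.

**Lemma 4.5.** *If passenger $a$ changes at a station $v$ that is regular for $P_a$, then a piece of some owner occupied by $a$ has a move located at $v$.*

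**Proof.** Among the owners occupied by $a$ whose paths have $v$ as an interior station, let $o$ be the one she occupies last. Then $v$ is not interior to a hop of the sequence of $o$. Otherwise she would either ride that hop through $v$ or occupy one of its slots.

By Lemma 2.2(b), $v$ is regular for the path of $o$. So one piece of $o$ contains both hops at $v$. By the proof of Lemma 4.2, these are $f_m$ and $f'_m$.

Assume that there is no move as in the statement. Then the owners occupied by $a$ have the same rank on $f_m$ and on $f'_m$. Suppose, more generally, that they have the same rank $\rho$ on $f_i$ and on $f'_i$. If $\rho\le q(f_i)=q(f'_i)$, she takes the same seat of the same line on both hops, and does not change.

Otherwise she occupies the slots $(f_i,s)$ and $(f'_i,s)$, where $s=\rho-q(f_i)$. By Lemma 2.3(b), $i\ge2$. By Lemma 4.3 and our assumption, these slots have rank $s$ on $f_{i-1}$ and $f'_{i-1}$, respectively. We can therefore repeat the argument with $i-1$. It must end with $a$ keeping her seat, a contradiction. □

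We can now state the main result.

**Theorem 4.6.** *Every feasible line plan with prescribed routes and nested halting patterns has a saturating assignment in which each passenger $a$ makes at most $b(P_a)+1$ changes at regular stations, and hence at most*

$$
2\,b(P_a)+1
$$

*changes in total. It can be found in time polynomial in the size of the network, the number of lines and the number of passengers.*

**Proof.** By Lemmas 4.4 and 4.5, passenger $a$ changes at no more than $1+\sum_o\kappa(o)$ regular stations, where the sum is over the owners she occupies. By Lemma 2.2(b), every cut of such an owner is a break of $P_a$.

No station is counted twice. Indeed, two owners occupied by $a$ either have track-disjoint paths, or one descends from a single hop $f$ in the sequence of the other. In the first case their paths have no common interior station. In the second case the cuts of the descendant are interior to $f$, while the cuts of the other owner are not. Thus $\sum_o\kappa(o)\le b(P_a)$.

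Each hop has at most as many slots as there are passengers. Each step of Lemma 3.2 reduces the number of intervals by one, and the orientation takes linear time. This gives the running time. □

Removing lines creates no breaks. The bound can therefore be promised before the plan is chosen.

**Corollary 4.7.** *Count the breaks with respect to the whole line pool. Limiting every passenger $a$ to $2b(P_a)+1$ changes excludes no feasible plan of MLPP. For monotone running times, it also leaves the minimum total running time of every plan unchanged.*

### 4.4. Changing at breaks only

The changes at regular stations disappear if there is no overflow, or if there is enough spare capacity. Part (b) below uses the familiar fact that a minimal cover by intervals has at most twice the required depth. Related factor-two arguments occur in busy time scheduling (see [6]).

**Theorem 4.8.** *A feasible plan has an assignment with changes at breaks only in each of the following cases.*

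*(a) $H(f)\le q(f)$ for all hops $f$. This includes all single-type plans, and all plans obtained from the best-path system split of [7].*

*(b) Every line $l$ is allowed to carry $2q_l$ passengers.*

**Proof.** In case (a) there are no slots. The pieces in a section are intervals, and at most $q(f)$ of them contain any hop $f$. The seats are the same throughout the section, so colouring the intervals gives each piece one seat.

For (b), build a partial assignment by treating the lines in order of non-increasing type. When line $l$ is treated, each of its hops in $P_a$ is either wholly covered or wholly uncovered by the earlier rides of $a$, by Lemma 2.2(a). For all passengers, form the maximal runs of consecutive uncovered hops of $l$ in their routes. Let $k(f)$ be the number of runs containing $f$. Choose an inclusion-minimal family of runs covering every $f$ at least $\min\{k(f),q_l\}$ times, and make these runs rides on $l$.

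At most $2q_l$ chosen runs contain any hop. Otherwise, take $q_l$ of them that start earliest and $q_l$ that end latest. A run in neither group would be redundant.

Consider an end $v$ of a run that is interior to $P_a$. If the adjoining hop of $l$ does not exist or is not in $P_a$, then $v$ is a break. Otherwise an earlier ride has an end at $v$, and $v$ is a break by induction.

It remains to show that all routes are covered. The construction gives $Z(f)\le\max\{0,N(f)-q(f)\}$, so $Z\le y$ by (1) and (2). Suppose that a track $e$ of $P_a$ is uncovered, and let $f$ be the lowest hop in $P_a$ containing $e$. Then $y(f)\ge Z(f)>0$. By Lemma 2.3(b), a child of $f$ contains $e$, a contradiction. □

### 4.5. Corridors with through lines

Now let the track graph be a path, and let every line run from end to end. After renumbering, we may assume that all types $1,\dots,T$ are operated. A journey is *up-and-down* if its sequence of train types is first non-decreasing and then non-increasing.

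**Theorem 4.9.** *On a corridor where all lines run from end to end, every feasible plan has an assignment in which all journeys are up-and-down and nobody changes more than $2T-2$ times.*

**Proof.** Fix a direction, and pool the seats of type $t$ into a capacity $Q_t$. Order the passengers by destination, breaking ties once and for all. A passenger later in this order *outlasts* an earlier one. Let $\sigma_a(v)$ be the highest type of a station on $P_a$ strictly after $v$.

Treat the stations in order. At station $v$, with $\tau=t_v$, passengers in types above $\tau$ stay where they are. All other continuing passengers are reseated, together with those who start at $v$. Such a passenger is *far* if $\sigma_a(v)\ge\tau$, and *near* otherwise. Every far passenger outlasts every near one.

The far passengers choose first, in non-increasing order of the type in which they arrived, with newcomers last. The near passengers follow, each before those she outlasts. Passenger $a$ takes the highest type $t\le\min\{\tau,\sigma_a(v)\}$ that still has a free seat.

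*Everybody finds a seat.* Call type $t$ *available* to $a$ on a track if $P_a$ has stations of type at least $t$ on both sides of that track. Lower types are then available as well. All available types above the one a passenger uses are full. For types up to $\tau$ this follows from the rule, and for higher types it is inherited from the previous track. Likewise, if she finds no seat, all her available types are full.

Consider the first track on which somebody finds no seat. Let $u$ be the lowest type that is not full, or $T+1$ if all are full. Neither she nor any passenger in a type below $u$ has a type $u$ or higher available. Together they number more than $\sum_{t<u}Q_t$, which contradicts feasibility.

*A far passenger does not move down.* Suppose she arrived in type $s$. She and all who choose before her arrived in types $s,\dots,\tau$. So one of these types has a free seat at her turn.

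*After being near, a passenger never moves up.* We maintain the following property on each track, starting at a station $w$, from the first station at which $a$ is near:

> If $a$ uses type $s$, then all types $t$ with $s<t\le\sigma_a(w)$ are filled with passengers who outlast her.

The rule establishes this whenever $a$ is near. Suppose it holds as she arrives in type $s$ at an intermediate station $v$. If $s>\tau$, nothing changes in types $s$ and above. If $s\le\tau$, the types $s+1,\dots,\tau$ arrive filled with a set $M$ of passengers who outlast her.

If $a$ is far, so is everybody in $M$. They choose first and refill these types. Hence $a$ stays in type $s$, and the property persists.

If $a$ is near, everybody in $M$ chooses before her and may take any type that she may take. If she obtained a type $t>s$, all of $M$ would have obtained types in $t,\dots,\tau$. That puts $|M|+1$ passengers in at most $|M|$ seats. So she does not move up.

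Thus every journey is up-and-down, and consists of at most $2T-1$ runs of constant type. The runs of type $t$ are intervals, and at most $Q_t$ of them share a track. Colouring them gives each run a single seat on a single line. □

## 5. Worst-case instances

We now show that the bounds are attained. All lines in this section have capacity one.

**Theorem 5.1.** *For every $b\ge0$ there is a feasible plan with two types in which every route has at most $b$ breaks, and every assignment makes some passenger change at least $2b+1$ times.*

**Proof.** Let $k=b+2$, and take corridors $C_0,\dots,C_b$. Each has stations $0,\dots,2k+1$ of type 2, with one station of type 1 between any two consecutive ones. Each has one line of each type over its whole length. For $h<b$ and $1\le i\le k$, identify station $2i+1$ of $C_h$ with station $2i-2$ of $C_{h+1}$. The corridors share no tracks.

For $i=1,\dots,k$, passenger $a_i$ travels from $2i-2$ to $2i+1$ in each of $C_0,\dots,C_b$ in turn. Her route is simple: her other odd station in $C_h$, namely $2i-1$, can only be identified with station $2i-4$ of $C_{h+1}$, which she does not visit there. Her breaks are exactly the $b$ stations where she passes to the next corridor, and she must change at each of them.

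In each corridor and for each $i$, add a passenger from $2i-1$ to the next station of type 1. This passenger needs the slow line. The tracks of any fast hop are used by at most two passengers, of whom at most one needs the slow line. So the plan is feasible.

In every corridor, $a_i$ must use the fast line from $2i-1$ to $2i$. For $i<k$, only one of $a_i$ and $a_{i+1}$ can use it from $2i$ to $2i+1$. Hence $a_i$ changes at $2i$, or $a_{i+1}$ changes at $2i+1$. This forces at least

$$
(b+1)(k-1)=(b+1)^2>bk
$$

changes at regular stations. Some $a_i$ makes at least $b+1$ of them, in addition to her $b$ changes at breaks. □

**Theorem 5.2.** *For every $T$ there is a feasible plan on a corridor, with end-to-end lines of $T$ types, in which some passenger must change $2T-2$ times.*

**Proof.** Let a passenger travel along $2T$ stations of types $1,2,\dots,T,T,\dots,2,1$. Add a terminal of type $T$ at each end, and operate one line of each type. The *level* of a stretch between two consecutive stations of her route is the smaller of their types. The levels are $1,2,\dots,T,\dots,2,1$.

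In each stretch of level $t\ge2$, insert a station of type $t-1$. Add $t-1$ passengers from the start of the stretch to this station. They fill the lines of types $1,\dots,t-1$ on that track, and no hop of type above $t$ in the long route contains it. The long-distance passenger must therefore use type $t$ there, and must use type 1 on the stretches of level 1. Using type $t$ on each whole stretch of level $t$ is feasible. So she changes at least $2T-2$ times. □

The bound $b$ for one type is attained by $b+1$ lines placed end to end. The factor 2 in Theorem 4.8(b) cannot be lowered in general, because a smaller factor adds no seat in Example 2.1. Finally, the nesting of the halting patterns is essential.

**Example 5.3.** Two lines run along the path $v_0,w_1,v_1,\dots,w_n,v_n$. Both halt at every $v_i$. One also halts at the $w_i$ with $i$ odd, and the other at those with $i$ even. There is one passenger from $v_{i-1}$ to $w_i$ for each $i$, and one from $v_0$ to $v_n$. The plan is feasible and no route has a break. Yet the last passenger must alternate between the lines, and changes $n-1$ times.

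Table 1 collects the results.

**Table 1.** Worst-case number of changes in a feasible plan with prescribed routes

| Setting | Worst case |
|---|---|
| One type, or best-path system split | $b$ |
| Nested patterns, $T\ge2$, arbitrary network | $2b+1$ |
| Nested patterns, corridor with end-to-end lines | $2T-2$ |
| Patterns not nested | unbounded, even for $b=0$ |

## 6. Summary and conclusions

We have determined how many train changes the feasibility of a multi-type line plan can conceal. The breaks divide a route into $b+1$ parts. Under a best-path system split, $b+1$ rides suffice. In the integrated model, $2(b+1)$ rides suffice and may be needed. Integrating the types therefore exactly doubles the worst-case number of rides, whatever the size of the network and however many types beyond one there are. On a corridor with end-to-end Regional, Interregional and Intercity lines, nobody needs more than four changes.

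These are worst-case guarantees. The constructions need not minimise the number of changes in a given plan, and their running time is polynomial in the number of passengers rather than in its logarithm. Two questions remain open: the exact worst case on trees with short-turning lines, and the number of changes that can be saved with less than twice the capacity when all capacities are large.

## References

[1] M.A. Bender, M. Farach-Colton, S.P. Fekete, J.T. Fineman, S. Gilbert, Reallocation problems in scheduling, Algorithmica 73 (2015) 389–409.

[2] S. Binder, Y. Maknoon, M. Bierlaire, Introducing exogenous priority rules for the capacitated passenger assignment problem, Report TRANSP-OR 170209, EPFL, Lausanne, 2017.

[3] R. Borndörfer, M. Karbstein, Metric inequalities for routings on direct connections with application to line planning, Discrete Optimization 18 (2015) 56–73.

[4] J. Boyar, S. Krarup, M.N. Nielsen, Seat reservation allowing seat changes, Journal of Algorithms 52 (2004) 169–192.

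[5] C. Büsing, S. Stiller, Line planning, path constrained network flow and inapproximability, Networks 57 (2011) 106–113.

[6] J. Chang, S. Khuller, K. Mukherjee, LP rounding and combinatorial algorithms for minimizing active and busy time, arXiv:1610.08154, 2016.

[7] J.-W. Goossens, S. van Hoesel, L. Kroon, On solving multi-type railway line planning problems, European Journal of Operational Research 168 (2006) 403–424.

[8] R.N. van Lieshout, B.T.C. van Rossum, Line planning at scale: Models, methods, and insights, arXiv:2606.24386, 2026.

[9] C. Oltrogge, Linienplanung für mehrstufige Bedienungssysteme im öffentlichen Personenverkehr, PhD thesis, Technical University Braunschweig, 1994.

[10] A. Schöbel, S. Scholl, Line planning with minimal traveling time, in: Proceedings of ATMOS 2005, Dagstuhl, 2006.
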